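# Memory Capacity of Matrix Recurrent Neural Networks with a Stability Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix recurrent network updates an $N\times N$ state by a bilinear map, and its Fisher memory capacity is known to be at most $N^2$. A vector network with $N^2$ neurons reaches this order with bounded weights and spectral radius zero. In this paper, we show that a matrix network with bounded weights can do so only close to instability, and we determine how close. For spectral radius at most $e^{-\gamma}$ and operator norm at most $K\ge2$, the optimal capacity is
$$\Theta\big(\min\{N^2,\ N+N\log K/\gamma\}\big),$$
with absolute constants. We also determine the optimum under a finite dynamic range, uniformly in all four parameters. The lower bounds come from two explicit networks. The upper bound uses a multiscale decomposition of the two spectra to remove the factor $\log(1/\gamma)$ left by classical estimates of matrix powers. Finally, we show that a power of this logarithm is really present for tensor states of order three or more.

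## 1. Introduction

Recurrent neural networks (RNNs) usually hold their state in a vector. Matrix neural networks [1] and their recurrent versions [2] hold it in a matrix, updated by $X\mapsto U^TXV$. The connectivity of the $N^2$ neurons is then a Kronecker product, described by $2N^2$ weights instead of $N^4$. Products of more factors have been used for the same reason [3]. It is natural to ask how much memory this economy costs.

Renanse, Sharma and Chandra [4] studied this question with the Fisher memory curve of Ganguli, Huh and Sompolinsky [5]. They bounded the relative capacity by $N^2$ and gave a further bound for neurons of finite dynamic range. The bound $N^2$ holds for every network with $N^2$ neurons [5], so it does not detect the Kronecker structure.

In this paper, we show that the structure becomes visible once the distance to instability is taken into account. We call $\gamma=-\log\rho$ the *stability margin*, where $\rho$ is the spectral radius of the update. It is the tolerance to a uniform error in the weights, since multiplying $U$ by $e^\gamma$ destroys stability. With bounded weights and a fixed margin, we find that $N^2$ can be improved to $O(N)$ and no further. Capacity of order $N^2$ is possible exactly when $\gamma=O(1/N)$. Theorem 1 gives the whole trade-off, including its dependence on weight size and dynamic range.

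The paper is organized as follows. Section 2 reviews earlier work and states the main theorem. Section 3 constructs optimal networks, and Section 4 proves the matching upper bounds. Section 5 treats higher-order tensors, and Section 6 discusses the results.

## 2. Background

### 2.1 Memory Capacity in Recurrent Networks

Without noise, a generic linear network has memory capacity equal to its dimension [6], so distinctions between architectures arise mainly from noise. Ganguli et al. [5] showed that the Fisher capacity of $n$ neurons is $1$ for normal connectivity and at most $n$ in general. They attained order $n$ with amplifying delay lines, and proved that a bounded dynamic range allows only $O(\sqrt n)$. These non-normal designs were later used in trained RNNs [7, 8].

More recently, Lee [9] analysed finite-horizon Fisher memory for matrices similar to orthogonal ones. Song [10] showed that accurate forecasting of long-memory targets forces uniformly contractive recurrences towards criticality. Our hypothesis is only spectral, and it costs a vector network nothing: a delay line with weights $2$ is nilpotent and has capacity at least $3n/4$.

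Bounding functions of one matrix by its norm, spectral radius and size is a classical interpolation problem, going back to Pták and Young [11]; see also [12]. Our upper bound develops that idea for a product of two commuting matrices. We know of no earlier margin-dependent capacity law for Kronecker connectivity.

### 2.2 The Fisher Memory Curve of a Matrix Network

We study the linear system of [4],
$$X(t)=U^TX(t-1)V+Ws(t)+Z(t),$$
where $U,V,W$ are real $N\times N$ matrices and $s(t)$ is a scalar input. The entries of the noise matrices $Z(t)$ are independent standard Gaussians. We take $\|W\|_F=1$, so that capacity is measured relative to the input Fisher information.

After vectorization, the input is a unit vector $w$ and the connectivity is $A=A_1\otimes A_2$, with factors $V^T$ and $U^T$. For $\rho(A)<1$, put
$$C=\sum_{t\ge0}A^tA^{*t},\qquad S=\sum_{t\ge0}A^tww^*A^{*t}\preceq C .$$
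Given the inputs, the state is Gaussian with covariance $C$. The Fisher information about the input $k$ steps ago, and the memory capacity, are therefore
$$J(k)=\|C^{-1/2}A^kw\|^2,\qquad J_{tot}=\sum_{k\ge0}J(k)=\operatorname{Tr}(C^{-1}S)\le N^2 .$$
For white input of unit variance, the mean of $\|X\|_F^2$ is the *energy* $\mathcal E=\operatorname{Tr}C+\operatorname{Tr}S$. We use the same definitions for any stable pair $(A,w)$.

**Remark 1.** The calculation in [4] replaces $C$ by $\sum_{t,t'}A_1^tA_1^{*t}\otimes A_2^{t'}A_2^{*t'}$, whereas the covariance contains only the terms with $t=t'$. The resulting expression is $\sum_k w^*(F_{1,k}\otimes F_{2,k})w$, where $F_{i,k}=A_i^{*k}(\sum_tA_i^tA_i^{*t})^{-1}A_i^k$. It never exceeds $N$, because $F_{1,k}\preceq I$ and $\sum_k\operatorname{Tr}F_{2,k}=N$. We work throughout with the exact Fisher information.

### 2.3 The Constrained Memory Capacity

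The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless a subscript indicates otherwise.

**Definition 1.** (Constrained Capacity) Let $\mathcal J(N,\gamma,K,R)$ be the supremum of $J_{tot}$ over all $N\times N$ matrix networks with
$$\rho(A)\le e^{-\gamma},\qquad \|A\|=\|U\|\|V\|\le K,\qquad \mathcal E\le N^2R .$$

The last condition is the mean-square dynamic range constraint used in [4]. Taking $R=\infty$ removes it.

**Theorem 1.** (Optimal Capacity of Matrix Networks) *For all $N\ge1$, $\gamma>0$, $K\ge2$ and $2\le R\le\infty$,*
$$\mathcal J(N,\gamma,K,R)\asymp N\min\Big\{N,\ \sqrt R,\ 1+\frac L\gamma\Big\},\qquad L=\min\Big\{\log K,\ 1+\frac{\log R}N\Big\}.$$

The upper bounds $N^2$ and $O(N\sqrt R)$ are those of [5]. Our contribution is the third upper bound and the attainment of the minimum by matrix networks. The proof occupies Sections 3 and 4.

**Corollary 1.1.** (Extensive Memory Requires Near-Instability) *Fix $K\ge2$ and let $N\to\infty$. At any fixed margin the optimal capacity has order $N$. Capacity of order $N^2$ requires $\gamma=O(1/N)$ and $R=\Omega(N^2)$. It is attained with $K=2$, $\gamma=1/(8N)$ and $R=N^2$.*

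### 2.4 Blaschke Products and Model Spaces

We need some standard facts [13]. The space $H^2$ consists of the series $h=\sum_{t\ge0}h_tz^t$ with $\|h\|^2=\sum|h_t|^2<\infty$. A Blaschke product $B$ of degree $n$ is a product of $n$ factors $b_c(z)=(z-c)/(1-\bar cz)$ with $|c|<1$. Multiplication by $B$ is an isometry of $H^2$ whose range has codimension $n$. Von Neumann's inequality states that $\|f(T)\|\le\|f\|_\infty:=\max_{|z|\le1}|f(z)|$ when $\|T\|\le1$ and $f$ is analytic near the closed unit disc.

Suppose the zeros $r_0,\dots,r_{n-1}$ of $B$ lie in $[0,1)$. The *model space* $\mathcal K=H^2\ominus BH^2$, taken with real coefficients, has the orthonormal basis
$$\phi_i=\frac{\sqrt{1-r_i^2}}{1-r_iz}\prod_{j<i}b_{r_j},\qquad 0\le i<n.$$
Let $M$ be the compression to $\mathcal K$ of multiplication by $z$, and let $u$ be the projection of $1$ onto $\mathcal K$. Then $M^*$ is the backward shift, the eigenvalues of $M$ are the $r_i$, and $f(M)=0$ whenever $B$ divides $f$. Moreover,
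$$\langle h,M^tu\rangle=h_t\quad(h\in\mathcal K),\qquad MM^*+uu^*=I,\qquad \sum_{t\ge0}M^tuu^*M^{*t}=I. \tag{1}$$

## 3. Matrix Networks with Optimal Capacity

We may use factors smaller than $N\times N$ and pad them with zeros. This preserves $J_{tot}$ and adds at most $N^2$ to the energy.

### 3.1 Multiplying Capacity with a Ring

A slow network can store a long history only at low time resolution. We pair it with a cycle of length $m$, which deals successive inputs to $m$ copies of the slow network. Unweighted cycles are standard reservoirs [14]. Ours is weighted so that its noise comes mainly from near the input node.

Let $g_j^2=\min\{2^j,m\}$ for $0\le j<m$. On an orthonormal basis $f_j$, with indices modulo $m$, define $G_mf_j=(g_{j+1}/g_j)f_{j+1}$. Then $\|G_m\|\le\sqrt2$, $\rho(G_m)=1$ and $\sum_jg_j^{-2}\le3$.

**Lemma 1.** (Ring Lemma) *Let $n$ be even, $r_{2i}=r_{2i+1}$, and $1-r_i\le1/(8m-7)$ for all $i$. Let $(A_0,w_0)$ be a stable network with covariance $C_0$. Suppose a linear map $Y$ from its state space to $\mathcal K$ and an integer $p\ge0$ satisfy*
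$$YA_0^{p+t}w_0=M^tu\quad(t\ge0),\qquad \operatorname{Tr}(YC_0Y^*)\le\beta n .$$
*Then $(A_0\otimes G_m,\ w_0\otimes f_0)$ has $J_{tot}\ge mn/(24\beta)$ and $\mathcal E\le6m\operatorname{Tr}C_0$.*

*Proof.* The matrices $C$ and $S$ of the product network are block diagonal, with blocks $g_j^2C^{(j)}$ and $g_j^2S^{(j)}$, where
$$C^{(j)}=\sum_tg_{j-t}^{-2}A_0^tA_0^{*t},\qquad S^{(j)}=\sum_{t\equiv j\ (\mathrm{mod}\ m)}A_0^tw_0w_0^*A_0^{*t}.$$
Since $\sum_jC^{(j)}\preceq3C_0$ and $\mathcal E\le2\operatorname{Tr}C$, the energy bound follows.

Let $\mathcal F\subset\mathcal K$ be spanned by the $n/2$ vectors $\phi_{2i}+\phi_{2i+1}$. With $r=r_{2i}$ we have $\phi_{2i+1}=b_r\phi_{2i}$, and so
$$(1-z)(\phi_{2i}+\phi_{2i+1})=\frac{1-r}{1+r}(1+z)(\phi_{2i}-\phi_{2i+1}).$$
Hence $\|(1-z)h\|\le2\|h\|/(8m-7)$ for $h\in\mathcal F$.

We next sample $h$, as in Gallagher's proof of the large sieve [15]. Cut the time axis into blocks of length $m$. Within a block, two values of $h_t^2$ differ by at most the variation of $h_t^2$ over that block. The total variation is at most $2\|h\|\|(1-z)h\|$ by Cauchy–Schwarz. Thus, for every residue $j$,
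$$\|h\|^2\le m\sum_{t\equiv j}h_t^2+\frac{4(m-1)}{8m-7}\|h\|^2,\qquad\text{so}\qquad\sum_{t\equiv j}h_t^2\ge\frac{\|h\|^2}{2m}.$$

Let $Y_1$ be $Y$ followed by orthogonal projection onto $\mathcal F$. By (1), $Y_1S^{(j)}Y_1^*\succeq I/(2m)$. Also $(C^{(j)})^{-1}\succeq Y_1^*(Y_1C^{(j)}Y_1^*)^{-1}Y_1$, since conjugating the right side by $(C^{(j)})^{1/2}$ gives an orthogonal projection. The matrices $Y_1C^{(j)}Y_1^*$ have $mn/2$ eigenvalues in all, with sum at most $3\beta n$. Therefore
$$J_{tot}\ge\frac1{2m}\sum_j\operatorname{Tr}\big[(Y_1C^{(j)}Y_1^*)^{-1}\big]\ge\frac1{2m}\cdot\frac{(mn/2)^2}{3\beta n}=\frac{mn}{24\beta}.\qquad∎$$

### 3.2 Capacity of Laguerre–Ring Networks

For the slow network we take a short amplifying chain followed by a Laguerre filter bank [16], which is the case of equal zeros $r_i$.

**Theorem 2.** (Capacity of Laguerre–Ring Networks) *For $N\ge40$ and $1\le m\le N$, there is a matrix network with*
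$$\|A\|\le2,\qquad\rho(A)=1-\frac1{8m-7},\qquad\mathcal E\le N^2\Big(1+\frac{m^2}3\Big),\qquad J_{tot}\gtrsim mN.$$

*Proof.* Take $n=2\lfloor N/40\rfloor$, all zeros equal to $r=1-1/(8m-7)$, and $p=\lceil\log_2(mn)\rceil$. Then $p+n\le N$. Define $A_0$ on $\mathbb R^p\oplus\mathcal K$ by
$$A_0e_i=\sqrt2\,e_{i+1}\quad(0\le i<p-1),\qquad A_0e_{p-1}=\sqrt2\,u,\qquad A_0|_{\mathcal K}=M .$$
By (1), $A_0A_0^*\preceq2I$, and clearly $\rho(A_0)=r$. Let $w_0=e_0$, and let $Y$ be $2^{-p/2}$ times the projection onto $\mathcal K$. Then $YA_0^{p+t}w_0=M^tu$.

We estimate $\operatorname{Tr}C_0=\sum_t\|A_0^t\|_F^2$. The column $e_i$ contributes at most $2^{p-i}(n+1)$, and these contributions sum to at most $3\cdot2^pn$. The rest is $\sum_t\|M^t\|_F^2$. On the unit circle $|b_r'|\le(1+r)/(1-r)$, so
$$\sum_t\|M^{*t}\phi_i\|^2=\sum_t(t+1)(\phi_i)_t^2\le1+\|\phi_i'\|\le\frac{1+2i}{1-r}.$$
Summing over $i$ gives $n^2/(1-r)\le8\cdot2^pn$. Hence $\operatorname{Tr}C_0\le11\cdot2^pn$, and Lemma 1 applies with $\beta=11$. It gives $J_{tot}\ge mn/264$. The energy before padding is at most $132m^2n^2\le m^2N^2/3$. ∎

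### 3.3 Capacity of Vernier Networks

To exploit large weights we use two rings of nearly equal length. They encode time by its two residues, as in a vernier scale or a grid-cell code [17].

**Theorem 3.** (Capacity of Vernier Networks) *Let $\alpha\ge1$, let $1\le q<N$ be an integer, and put $\theta=\alpha/(2q+2)$. There is a matrix network with*
$$\|A\|\le e^{2\alpha},\qquad\rho(A)=e^{-\theta},\qquad\mathcal E\le N^2e^{7\alpha N},\qquad J_{tot}\ge qN/32 .$$

*Proof.* Let $\nu=\lfloor N/(q+1)\rfloor$, $n_1=(q+1)\nu$ and $n_2=q\nu$. Their least common multiple is $\tau=q(q+1)\nu\ge qN/2$. For $0\le j<n_i$ and $j'=(j+1)\bmod n_i$, set
$$A_if_j=e^{\alpha(j'-j)-\theta/2}f_{j'},\qquad w=f_0\otimes f_0 .$$
The norm and spectral radius are as stated. Since $\|A^t\|\le e^{2\alpha N-\theta t}$ and $2\theta\ge1/N$, the energy, padding included, is at most $4N^3e^{4\alpha N}\le N^2e^{7\alpha N}$.

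Write $t_i=t\bmod n_i$ and $H(t)=t_1+t_2$. As $A$ is a weighted permutation, $C$ is diagonal, and
$$\frac1{J(k)}=\sum_{t=-\infty}^ke^{2\theta t-2\alpha H(t)}. \tag{2}$$
The pairs $(t_1,t_2)$ are distinct over any $\tau$ consecutive integers. The sum of $e^{-\alpha H(t)}$ over such a period is therefore at most $(1-e^{-1})^{-2}<3$. As $2\theta\tau\ge1$, the negative values of $t$ contribute at most $3/(1-e^{-1})<5$ to (2).

Modulo $\tau$ we have $qt\equiv qt_1$ and $(q+1)t\equiv(q+1)t_2$, and hence $t\equiv(q+1)t_2-qt_1$. For $0\le t\le\tau/2$ this forces $t\le(q+1)H(t)$, that is, $2\theta t\le\alpha H(t)$. These values of $t$ thus contribute at most $3$. We conclude that $J(k)\ge1/8$ for $0\le k\le\tau/2$. ∎

*Proof of the lower bound in Theorem 1.* For $N<40$, take $A=0$, which has $J_{tot}=1$ and $\mathcal E=N^2+1$. For $N\ge40$, apply Theorem 2 with
$$m=\max\big\{1,\lfloor\min\{N,\sqrt R,1/(8\gamma)\}\rfloor\big\}.$$
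All three constraints hold, and $J_{tot}\gtrsim N\min\{N,\sqrt R,1+1/\gamma\}$. This suffices if $L\le8$ or $L\le32\gamma$.

Otherwise, apply Theorem 3 with $\alpha=L/8$ and $q+1=\lfloor\min\{N,L/(16\gamma)\}\rfloor\ge2$. Then $\theta\ge\gamma$, $e^{2\alpha}\le K$ and $7\alpha N\le(L-1)N\le\log R$. The capacity is $\gtrsim N\min\{N,L/\gamma\}$. ∎

## 4. The Effects of the Stability Margin on Capacity

### 4.1 A Criterion for Forgetting

We now allow complex matrices. For a matrix $E$ commuting with $A$, put $\widehat E=C^{-1/2}EC^{1/2}$. We have $ECE^*=\sum_tA^tEE^*A^{*t}\preceq\|E\|^2C$ and $ACA^*=C-I$. Hence
$$\|\widehat E\|\le\|E\|,\qquad\|\widehat A\|\le1. \tag{3}$$

**Lemma 2.** (Forgetting Criterion) *If a Blaschke product $B$ satisfies $\|B(\widehat A)\|\le1/2$, then $J_{tot}\le\frac43\deg B$. In particular, $\|A^k\|\le1/2$ implies $J_{tot}\le\frac43k$.*

*Proof.* Define $\mathcal Of=f(\widehat A)C^{-1/2}w$ on $H^2$. Then $\mathcal O\mathcal O^*=C^{-1/2}SC^{-1/2}\preceq I$, and the squared Hilbert–Schmidt norm of $\mathcal O$ is $J_{tot}$. The subspace $H^2\ominus BH^2$ contributes at most $\deg B$ to it. The subspace $BH^2$ contributes at most $J_{tot}/4$, because $\mathcal O(Bf)=B(\widehat A)\mathcal Of$. ∎

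Write $f[\xi,y]=(f(\xi)-f(y))/(\xi-y)$ for the divided difference. Let $P$ be monic of degree $a\le N$. If $|\xi|$, $\|E\|$ and the moduli of the zeros of $P$ are at most $y$, telescoping the product gives
$$\|P[\xi,E]\|\le a(2y)^{a-1}. \tag{4}$$
Suppose the zeros lie in $|z|\le\varrho<x$, and let $p_k$ be the remainder of $z^k$ modulo $P$. Hermite's formula $p_k(E)=\frac1{2\pi i}\oint_{|\xi|=x}\xi^kP[\xi,E]P(\xi)^{-1}d\xi$ and (4) yield
$$\|p_k(E)\|\le x^k\Big(\frac{4\max\{x,\|E\|\}}{x-\varrho}\Big)^N. \tag{5}$$

For small $\gamma$, applying (5) to each factor and then Lemma 2 gives $J_{tot}\lesssim N\log(K/\gamma)/\gamma$. The extra $\log(1/\gamma)$ reflects the long transients of clustered eigenvalues, as in a Jordan block. To remove it, we replace $z^k$ by a Blaschke product adapted to both spectra.

### 4.2 Capacity of Networks with Bounded Weights

**Theorem 4.** (Capacity at a Given Margin) *If $\|A\|\le K$ with $K\ge2$, and $\rho(A)\le e^{-\gamma}$, then every input satisfies $J_{tot}\lesssim N+N\log K/\gamma$.*

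*Proof.* If $\rho(A)=0$ then $A^N=0$, and Lemma 2 applies. Otherwise, by continuity, we may assume that $A_1$ and $A_2$ have simple nonzero eigenvalues. We may also assume $\rho(A)=e^{-\gamma}$ and, since $J_{tot}\le N^2$, that $\gamma\ge1/N$.

Rescale the factors so that both have spectral radius $e^{-\gamma/2}$. Their norms are then at most $\kappa=Ke^{\gamma/2}$. Let $T_1=\widehat{A_1\otimes I}$, $T_2=\widehat{I\otimes A_2}$ and $T=T_1T_2=\widehat A$. By (3),
$$\|T_1\|,\|T_2\|\le\kappa,\qquad\|T\|\le1 .$$
These matrices have a common eigenbasis, indexed by the grid of pairs $(\lambda,\mu)\in\sigma(A_1)\times\sigma(A_2)$.

*Step 1: reduction to a covering problem.* Say that a rectangle $\Lambda\times\Lambda'$ in the grid has *cost at most $D$* if there are a Blaschke product $B$ of degree at most $D$ and a matrix $\Phi$, diagonal in the common eigenbasis, such that:

- $\|\Phi\|\le1/(3N^2)$;
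- $B(T)-\Phi$ annihilates the eigenvectors indexed by $\Lambda\times\Lambda'$.

Suppose rectangles of total cost $D$ cover the grid. After discarding redundant ones, at most $N^2$ remain, and $\prod_i(B_i(T)-\Phi_i)=0$. Expanding this product and using $\|B_i(T)\|\le1$ gives
$$\Big\|\prod_iB_i(T)\Big\|\le\prod_i(1+\|\Phi_i\|)-1\le e^{1/3}-1<\tfrac12 .$$
Lemma 2 then gives $J_{tot}\le\frac43D$. It remains to find a cheap cover.

For $1/(2N)\le\eta\le1/100$, call $\Lambda\times\Lambda'$ an *$\eta$-band* if both sets lie in the annulus $e^{-2\eta}\le|z|\le1$ and $|\lambda\mu|\le e^{-\eta}$ for all its pairs. We measure arcs so that the whole circle has length $1$, and say that a point lies in an arc if its argument does. The following lemma is proved in Appendix A.

**Lemma 3.** (Cost of a Narrow Rectangle) *Let $\Lambda\times\Lambda'$ be a nonempty $\eta$-band in which each set lies in an arc of length $\ell\in[\eta,1]$. Its cost is*
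$$\lesssim\frac\ell\eta\big(|\Lambda|\log\kappa+\Pi(\Lambda)+|\Lambda'|+\log N\big),\qquad\Pi(\Lambda)=\max_{\lambda_0\in\Lambda}\sum_{\lambda\in\Lambda}\log\frac2{\max\{\eta,|\lambda-\lambda_0|\}} .$$
*The same holds with the two sets interchanged.*

The lemma charges for clustering, through $\Pi$, in only one of the two sets. We will always charge the less clustered one.

*Step 2: every $\eta$-band $\Lambda\times\Lambda'$ can be covered at total cost $\lesssim N\log\kappa/\eta$.* We use a stopping-time decomposition of Calderón–Zygmund type. Consider the half-open dyadic arcs of lengths $\ell=2^{-j}\ge\eta$. Call such an arc *heavy* for $\Lambda$ if $\ell=1$ or it contains at least $N\sqrt\ell$ points of $\Lambda$. At most $\ell^{-1/2}$ arcs of length $\ell$ are heavy. Let $\ell(\lambda)$ be the length of the shortest heavy arc containing $\lambda$. Define heavy arcs for $\Lambda'$, and the lengths $\ell(\mu)$, in the same way.

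By symmetry it suffices to cover the pairs with $\ell(\lambda)\ge\ell(\mu)$. For each arc $I'$ heavy for $\Lambda'$, of length $\ell$, and each dyadic arc $I$ of the same length, put
$$\Lambda_I=\{\lambda\in\Lambda\cap I:\ell(\lambda)\ge\ell\},\qquad\Lambda'_{I'}=\{\mu\in\Lambda'\cap I':\ell(\mu)=\ell\}.$$
The rectangles $\Lambda_I\times\Lambda'_{I'}$ cover these pairs, and the sets $\Lambda'_{I'}$ are disjoint.

Fix $\lambda_0\in\Lambda_I$, and let $n(x)$ count the points of $\Lambda_I$ within distance $x$ of $\lambda_0$. If $\eta\le x\le\ell^2/4$, these points lie in $O(1)$ dyadic arcs with length in $[x,2x)$. Such arcs are shorter than $\ell$, so none that meets $\Lambda_I$ is heavy for $\Lambda$. Hence $n(x)\lesssim N\sqrt x$ in this range. For larger $x$ we use $n(x)\le|\Lambda_I|$. This gives
$$\Pi(\Lambda_I)=\max_{\lambda_0}\int_\eta^2n(x)\frac{dx}x\lesssim N\ell+|\Lambda_I|\log\frac2\ell .$$

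Fix $I'$, and sum the bound of Lemma 3 over the $1/\ell$ arcs $I$. As $\sum_I|\Lambda_I|\le N$, the result is
$$\lesssim\frac1\eta\Big(N\ell\log\frac\kappa\ell+|\Lambda'_{I'}|+\log N\Big).$$
Now sum over the heavy arcs $I'$, of which there are $O(\eta^{-1/2})=O(\sqrt N)$ in all. The total is
$$\lesssim\frac1\eta\Big(N\sum_{\ell\text{ dyadic}}\sqrt\ell\,\log\frac\kappa\ell+N+\sqrt N\log N\Big)\lesssim\frac{N\log\kappa}\eta .$$

*Step 3: covering the grid.* Define the depth of a pair as $\max\{-\log|\lambda|,-\log|\mu|\}$, which is at least $\gamma/2$. For each $\eta=2^i\gamma/2\le1/100$ with $i\ge0$, the pairs with depth in $[\eta,2\eta)$ form a union of two $\eta$-bands. By Step 2 their costs are dominated by a geometric series with sum $\lesssim N\log\kappa/\gamma$.

The remaining pairs have depth at least $\eta_*=\max\{\gamma/2,1/100\}$. They are covered by $\Lambda\times\sigma(A_2)$, where $\Lambda=\{\lambda\in\sigma(A_1):|\lambda|\le e^{-\eta_*}\}$, and by the symmetric rectangle. For the first, take $B=z^k$ and $\Phi=p_k(T_1)\tilde p_k(T_2)$, where $p_k$ and $\tilde p_k$ interpolate $z^k$ on $\Lambda$ and $\sigma(A_2)$. Apply (5) with $(\varrho,x)=(e^{-\eta_*},e^{-3\eta_*/4})$ and with $(\varrho,x)=(1,e^{\eta_*/4})$. In both cases $x-\varrho\ge\varrho/400$, so
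$$\|\Phi\|\le e^{-k\eta_*/2}\big(1600\kappa e^{2\eta_*}\big)^{2N}.$$
Each of these two rectangles therefore has cost $\lesssim N+N\log\kappa/\gamma$. Since $\log\kappa=\log K+\gamma/2$, the theorem follows. ∎

### 4.3 Capacity under a Finite Dynamic Range

**Theorem 5.** (Capacity at a Given Dynamic Range) *If $\rho(A)\le e^{-\gamma}$ and $\mathcal E\le N^2R$, then*
$$J_{tot}\le2N\sqrt R\qquad\text{and}\qquad J_{tot}\lesssim N+\frac{N+\log R}\gamma .$$

*Proof.* The first inequality is the square-root bound of [5], which we prove for completeness. The number $J(k)$ is the least value of $\sum_t\|v_t\|^2$ subject to $\sum_tA^tv_t=A^kw$. Choosing $v_k=w$ alone gives $J(k)\le1$. Choosing $v_t=A^{k-t}w/(k+1)$ for $0\le t\le k$ gives $J(k)\le\mathcal E/(k+1)^2$. Thus $J_{tot}\le\int_0^\infty\min\{1,\mathcal E/x^2\}\,dx=2\sqrt{\mathcal E}$.

For the second, we may assume as before that $\rho:=\rho(A)=e^{-\gamma}$ with $1/N\le\gamma<\infty$. Put $E_1=\rho(A_2)A_1$ and $E_2=\rho(A_1)A_2$. Both have spectral radius $\rho$, and $\|E_i^t\|\le\|A^t\|$. Hence $\sum_t\|E_i^t\|^2\le\mathcal E$, and Cauchy–Schwarz gives $\|f(E_i)\|\le\sqrt{\mathcal E}\|f\|$ for $f\in H^2$.

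Let $\Theta$ be the Blaschke product whose zeros are the $N$ eigenvalues of $E_i$. Let $x=\rho^{3/4}$, and define
$$f(z)=\frac1{2\pi i}\oint_{|\zeta|=x}\zeta^k\,\frac{\Theta[\zeta,z]}{\Theta(\zeta)}\,d\zeta .$$
Since $\Theta(E_i)=0$, Cauchy's formula gives $f(E_i)=E_i^k$. On the contour, each factor of $\Theta$ has modulus at least
$$\frac{x-\rho}{1-x\rho}=x\,\frac{1-\rho^{1/4}}{1-\rho^{7/4}}\ge\frac x7 .$$
For $|z|=1$ we have $x|\Theta[\zeta,z]|\le2x/(1-x)\le3N$. Thus $\|f\|\le3N7^Nx^{k-N}$, and
$$\|A^k\|=\rho^{-k}\|E_1^k\|\|E_2^k\|\le9N^4R\,49^Ne^{-\gamma(k-3N)/2}.$$
This is at most $1/2$ for some $k\lesssim N+(N+\log R)/\gamma$, and Lemma 2 applies. ∎

Theorems 4 and 5, together with $J_{tot}\le N^2$, give the upper bound in Theorem 1 and finish its proof.

## 5. Higher-Order Tensor Representations

An order-$d$ tensor network has connectivity $A=A_1\otimes\dots\otimes A_d$ with $N\times N$ factors. For $d=2$, bounded $K$ and $1/N\le\gamma\le1$, the optimal capacity has order $N/\gamma$. We now show that one more factor already changes this order.

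**Theorem 6.** (Capacity of Tensor Networks) *For each $d\ge3$ there is $\gamma_d>0$ with the following property. For $1/N\le\gamma\le\gamma_d$, the optimal capacity $\mathcal J_d$ of real order-$d$ networks with $\|A\|\le9^d$ and $\rho(A)\le e^{-\gamma}$ satisfies*
$$\frac N\gamma\Big(\log\frac1\gamma\Big)^{\frac{d-2}{d-1}}\lesssim_d\ \mathcal J_d\ \lesssim_d\frac N\gamma\log\frac1\gamma .$$

*Proof.* We begin with the upper bound. If $\rho(A)=0$ then $A^N=0$. Otherwise let $\gamma'\ge\gamma$ be the actual margin, and rescale every factor to have spectral radius $e^{-\gamma'/d}$. Each then has norm at most $9^de^{\gamma'}$. Apply (5) to each characteristic polynomial with $x=e^{-\gamma'/(2d)}$. This gives
$$\|A^k\|\le e^{-k\gamma'/2}\big(8d\,9^de^{2\gamma'}/\gamma\big)^{dN},$$
and Lemma 2 yields the bound.

For the lower bound we factor a model operator into $D=d-1$ commuting pieces, each annihilated by a polynomial of degree at most $N$. Put
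$$q=\Big\lfloor\big(\tfrac1{10}\log\tfrac1\gamma\big)^{1/D}\Big\rfloor,\qquad Q=q^D,\qquad\nu=2\Big\lfloor\frac N{2q}\Big\rfloor,\qquad m=\Big\lfloor\frac1{16\gamma}\Big\rfloor .$$
For small $\gamma_d$, we have $q\ge1$, $\nu\ge N/(2q)$ and $1\le m\le N$. Let $\mathcal K$ be the model space with zeros $z_i=e^{-\gamma(1+i/Q)}$, $0\le i<Q$, each repeated $\nu$ times. These zeros meet the conditions of Lemma 1.

Let $B_i=\prod_{j\ne i}b_{z_j}$. Since $|b_{z_j}(z_i)|\ge|i-j|/(5Q)$ for $\gamma\le1/10$,
$$|B_i(z_i)|\ge\frac{i!\,(Q-1-i)!}{(5Q)^{Q-1}}\ge(10e)^{-Q}.$$
Write $i/Q=\sum_{s=1}^Da_s(i)q^{-s}$ with digits $0\le a_s(i)<q$. For $2\le s\le D$, set
$$\psi_s=-\gamma q^{-s}\sum_ia_s(i)\frac{B_i}{B_i(z_i)},\qquad\varphi_s=e^{\psi_s},$$
and let $\varphi_1=z\exp(-\psi_2-\dots-\psi_D)$. We have $\|\psi_s\|_\infty\le\gamma e^{5Q}\le\sqrt\gamma\le1/d$. Hence the real commuting matrices $M_s=\varphi_s(M)$ have norm at most $3$, and their product is $M$.

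The value $\varphi_s(z_i)\in(0,1]$ depends only on the digit $a_s(i)$. List the $q$ values, each $\nu$ times, as $\lambda_{s,0},\dots,\lambda_{s,q\nu-1}$, and put
$$P_{s,j}=8^{-j}\prod_{l<j}(M_s-\lambda_{s,l}).$$
Then $\|P_{s,j}\|\le2^{-j}$. Also $P_{s,q\nu}=0$, because $\prod_l(\varphi_s-\lambda_{s,l})$ vanishes to order at least $\nu$ at every $z_i$.

Define bidiagonal matrices of size $q\nu\le N$ by $A_se_j=\lambda_{s,j}e_j+8e_{j+1}$, with $e_{q\nu}=0$. Let $A_0=A_1\otimes\dots\otimes A_D$ and $w_0=e_0^{\otimes D}$, so that $\|A_0\|\le9^D$ and $\rho(A_0)=e^{-\gamma}$. For $\mathbf j=(j_1,\dots,j_D)$, set
$$P_{\mathbf j}=\prod_sP_{s,j_s},\qquad Y(e_{j_1}\otimes\dots\otimes e_{j_D})=P_{\mathbf j}u.$$
The identity $M_sP_{s,j}=\lambda_{s,j}P_{s,j}+8P_{s,j+1}$ gives $YA_0=MY$, and $Yw_0=u$. By (1),
$$YC_0Y^*=\sum_{\mathbf j}P_{\mathbf j}\Big(\sum_tM^tuu^*M^{*t}\Big)P_{\mathbf j}^*=\sum_{\mathbf j}P_{\mathbf j}P_{\mathbf j}^*\preceq(4/3)^DI .$$
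Lemma 1 with $p=0$ now shows that the order-$d$ network $A_0\otimes G_m$ has capacity $\gtrsim_d mQ\nu\gtrsim Nq^{D-1}/\gamma$, as required. ∎

## 6. Discussion and Future Work

We have determined, up to absolute constants, the best Fisher capacity of a linear matrix network at every size, margin, norm bound $K\ge2$ and dynamic range $R\ge2$. At fixed margin and norm, its $N^2$ neurons hold the same order of memory as the best vector network with $N$ neurons, which has the same order of weights. The additional neurons become useful in proportion to $1/\gamma$, and at $\gamma\asymp1/N$ the matrix network is within a constant factor of every network with $N^2$ neurons. Larger weights help only logarithmically, and by more than a constant factor only when $R$ is superexponential in $N$.

Our analysis is limited to linear dynamics, isotropic Gaussian noise and a mean-square notion of dynamic range. We have not optimized the constants. Two questions remain open. The first is the exact power of the logarithm for tensors, which Theorem 6 places between $(d-2)/(d-1)$ and $1$. The second is whether the external state memory proposed in [4] relaxes the requirement $\gamma=O(1/N)$.

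## Appendix A. Proof of Lemma 3

Write $a=|\Lambda|$, $a'=|\Lambda'|$ and $\varrho=e^{3\eta}$. Let $\Omega$ and $\Omega'$ be the unions of the open discs of radius $\eta/10$ centred at the points of $\Lambda$ and $\Lambda'$. Their oriented boundaries $\Gamma,\Gamma'$ are finite unions of circular arcs, each of total length at most $2\pi N$. Let $\omega$ be the product of the midpoints, on the unit circle, of the two arcs in the statement. For $\xi\in\overline\Omega$ and $\zeta\in\overline{\Omega'}$,
$$|\xi|\ge1/\varrho,\qquad|\xi\zeta|\le1-\eta/2,\qquad|\xi\zeta-\omega|\le2\pi\ell+4\eta+\eta/4\le11\ell. \tag{6}$$

Define
$$P(z)=\prod_{\lambda\in\Lambda}(z-\lambda),\qquad\Theta(z)=\prod_{\mu\in\Lambda'}\frac{\varrho(z-\mu)}{\varrho^2-\bar\mu z},\qquad B=b_c^{\,k},\quad c=(1-\ell)\omega .$$
The function $\Theta$ is analytic near the disc $|z|\le\varrho$ and is bounded by $1$ on that disc. By (6), $\|T/\xi\|\le\varrho$. We may therefore define
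$$\Phi=\frac1{(2\pi i)^2}\oint_{\Gamma'}\oint_\Gamma\frac{P[\xi,T_1]}{P(\xi)}\,\frac{\Theta[\zeta,T/\xi]}{\Theta(\zeta)}\,B(\xi\zeta)\,d\xi\,d\zeta .$$
Using $T/\xi$ here in place of $T_2$ is what removes the dependence on the clustering of $\Lambda'$.

The matrix $\Phi$ is diagonal in the common eigenbasis. On the eigenvector indexed by $(\lambda,\mu)\in\Lambda\times\Lambda'$, the first fraction equals $1/(\xi-\lambda)$. The rest of the integrand is analytic in $\xi$ near $\overline\Omega$. Cauchy's formula in $\xi$ thus leaves
$$\frac{\Theta[\zeta,\mu]}{\Theta(\zeta)}B(\lambda\zeta)=\frac{B(\lambda\zeta)}{\zeta-\mu},$$
and Cauchy's formula in $\zeta$ gives $B(\lambda\mu)$. Hence $B(T)-\Phi$ annihilates this eigenvector.

It remains to bound the integrand for $\xi\in\Gamma$ and $\zeta\in\Gamma'$.

1. By (4), $\|P[\xi,T_1]\|\le(4\kappa)^a$.

2. The point $\xi$ is at distance exactly $\eta/10$ from some $\lambda_0\in\Lambda$, and at least that far from every $\lambda\in\Lambda$. So $|\lambda-\lambda_0|\le2|\xi-\lambda|$, and $|\xi-\lambda|\ge\frac1{10}\max\{\eta,|\lambda-\lambda_0|\}$. Therefore $|P(\xi)|^{-1}\le5^ae^{\Pi(\Lambda)}$.

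3. By von Neumann's inequality and the maximum principle on $|z|\le\varrho$, we have $\|\Theta[\zeta,T/\xi]\|\le2/(\varrho-|\zeta|)\le1/\eta\le2N$.

4. For $\mu\in\Lambda'$,
$$|\varrho^2-\bar\mu\zeta|\le\varrho^2-|\mu|^2+|\zeta-\mu|\le11\eta+|\zeta-\mu|\le111|\zeta-\mu|.$$
Therefore $|\Theta(\zeta)|^{-1}\le111^{a'}$.

5. With $z=\xi\zeta$, (6) gives
$$1-|b_c(z)|^2=\frac{(1-|c|^2)(1-|z|^2)}{|1-\bar cz|^2}\ge\frac{\ell\cdot\eta/2}{(12\ell)^2}.$$
Therefore $|B(\xi\zeta)|\le e^{-k\eta/(576\ell)}$.

Combining these estimates,
$$\|\Phi\|\le2N^3(20\kappa)^a\,e^{\Pi(\Lambda)}\,111^{a'}e^{-k\eta/(576\ell)}.$$
This is at most $1/(3N^2)$ for some $k\lesssim\frac\ell\eta\big(a\log\kappa+\Pi(\Lambda)+a'+\log N\big)$. Interchanging $T_1$ and $T_2$ gives the symmetric statement. ∎

## References

[1] J. Gao, Y. Guo, Z. Wang, Matrix neural networks, International Symposium on Neural Networks, 2017.

[2] K. Do, T. Tran, S. Venkatesh, Learning deep matrix representations, arXiv preprint, 2017.

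[3] C. Jose, M. Cissé, F. Fleuret, Kronecker recurrent units, arXiv:1705.10142.

[4] A. Renanse, A. Sharma, R. Chandra, Memory capacity of recurrent neural networks with matrix representation, arXiv:2104.07454.

[5] S. Ganguli, D. Huh, H. Sompolinsky, Memory traces in dynamical systems, PNAS 105 (2008) 18970–18975.

[6] G. Ballarin, L. Grigoryeva, J.-P. Ortega, Memory of recurrent networks: Do we compute it right?, arXiv:2305.01457.

[7] A. E. Orhan, X. Pitkow, Improved memory in recurrent neural networks with sequential non-normal dynamics, arXiv:1905.13715.

[8] G. Kerg et al., Non-normal recurrent neural network (nnRNN): learning long time dependencies while improving expressivity with transient dynamics, arXiv:1905.12080.

[9] J. Lee, Finite-horizon Fisher memory in two-sided power-bounded recurrent systems, arXiv:2609.39800.

[10] Y. Song, The cost of long memory: state, context, and stability complexity in sequence models, arXiv:2610.08816.

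[11] V. Pták, N. J. Young, Functions of operators and the spectral radius, Linear Algebra Appl. 29 (1980) 357–392.

[12] O. Szehr, R. Zarouf, Maximum of the resolvent over matrices with given spectrum, arXiv:1501.07007.

[13] S. R. Garcia, J. Mashreghi, W. T. Ross, Introduction to Model Spaces and their Operators, Cambridge University Press, 2016.

[14] A. Rodan, P. Tiňo, Minimum complexity echo state network, IEEE Trans. Neural Networks 22 (2011) 131–144.

[15] P. X. Gallagher, The large sieve, Mathematika 14 (1967) 14–20.

[16] B. Wahlberg, System identification using Laguerre models, IEEE Trans. Automatic Control 36 (1991) 551–562.

[17] I. R. Fiete, Y. Burak, T. Brookings, What grid cells convey about rat location, J. Neuroscience 28 (2008) 6858–6871.
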